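\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ST}{\widehat{\mathcal{G}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\title{Space--time cuts characterise intrinsic sparsity in\\ generic, fully actuated linear quadratic regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense optimal control law can sometimes be evaluated exactly by passing a few numbers along a tree. We determine when this happens for fully actuated linear quadratic problems with unit delays, a strictly positive cost, any connected sparsity pattern, and generic coefficients. On any given communication tree of degree at most three, the number of scalars that an exact linear implementation must send over the busiest edge is polynomially equivalent to the size of a vertex cut in the space--time graph of the problem. On the best tree, and for the law that includes disturbance feedforward, this number is within absolute constant factors of $w+g+1$. Here $w$ is the treewidth of the pattern, and $g$ is the largest total delay of a set of disjoint cycles, divided by the period of the pattern. We apply the results to shadow prices in transportation networks with link penalties.
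\end{abstract}

\section{Introduction}

This paper asks which linear quadratic problems have an optimal control law that can be evaluated exactly with a bounded amount of communication. We answer the question for fully actuated problems with unit delays and generic coefficients. The answer depends only on a graph that records which variables are coupled, and with what delay.

Much of distributed control imposes structure on the controller, for instance through quadratic invariance \cite{RL06} or system level synthesis \cite{WMD19}. A second line of work looks for structure that the unconstrained optimum has anyway. Heyden, Pates and Rantzer \cite{HPR21} showed that optimal transportation along a path needs only two sweeps through the network. Adlercreutz and Pates \cite{AP26} used a Cholesky factorisation of matrices of shift operators to obtain laws
\begin{equation}\label{eq:implicit}
K_1u[k]=K_2x[k]
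\end{equation}
with sparse $K_1$ and $K_2$ for transportation on trees. They also showed that a cycle can rule out their type of factorisation. Hansson and L\"ofberg \cite{HL26} then gave a closed formula for the Riccati matrix on every oriented tree. They observed numerically that an input penalty fills in the zeros of their factors, and listed cycles and input penalties as future work. Parameter choices that give a completely decentralised gain are studied in \cite{MCJ26}, and approximate low rank structure in \cite{MS24}.

These results leave the converse question open. When elimination produces dense factors, might the law still have some other sparse form, perhaps with auxiliary variables or a different flow of information? We show that generically every form of small treewidth is explained by small separators in space and time, which are the structure that sparse Cholesky factorisation exploits.

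To describe the results, place the measurements and controls at the leaves of a tree $\T$ of degree at most three. Let $\lambda$ be the number of scalars that an exact linear implementation must send over the busiest edge. Now unroll the sparsity pattern in time. Let $\kappa$ count the disjoint routes in the unrolled graph between the two sides of an edge of $\T$, maximised over the edges. Our first main result, Theorem~\ref{thm:given}, is that for generic coefficients and \emph{every} such tree,
\[
\lambda\le\kappa\le\lambda+6^6\lambda^5 .
\]
Our second, Theorem~\ref{thm:best}, concerns the \emph{best} tree. For generic coefficients, and the law that includes disturbance feedforward,
\[
\tfrac1{18}(w+g+1)\le\min_{\T}\lambda\le 2w+4g+2 .
\]
Here $w$ is the treewidth of the pattern, and $g$ is a normalised measure of the delay around its cycles, computable from one assignment problem. Up to constant factors, $w+g+1$ is also the least treewidth of any system such as \eqref{eq:implicit} that represents this law, with auxiliary variables allowed.

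For an illustration, consider transportation along a line with a penalty on every link and generic parameters. Suppose that $m\ge1$ of the facilities carry stock from one period to the next. Then $w=1$ and $g=m$. We will see that computing the optimal prices along the line takes between $m/6$ and $2m$ scalars on the busiest edge, however long the line and however small the penalties.

Relations between generic ranks and disjoint paths are classical when the coefficients are independent \cite{vdW91,STD10}. They do not apply here, since every coefficient is repeated at every time step. This difficulty is familiar from structural output controllability \cite{MP90}, and it does cause cancellations (Remark~\ref{rem:gap}). We first bound the cancellations in terms of $g$. We then show, by comparing the optimal law with its Galois conjugates, that a large $g$ by itself forces heavy communication.

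The upper bounds hold for all admissible coefficients. The lower bounds need genericity, and do not cover special families such as the unpenalised problems of \cite{AP26,HL26}. They concern communication and treewidth, rather than the number of non-zero entries, and they say nothing about approximate laws.

Section~\ref{sec:main} states the characterisation. Its ingredients are developed in Sections~\ref{sec:levels}--\ref{sec:galois}, and the best tree is treated in Section~\ref{sec:best}. Section~\ref{sec:control} contains the application to transportation.

\section*{Notation}

\subsection*{Basic notation}
$F_{IJ}$ is the submatrix of $F$ with rows $I$ and columns $J$. The symbol $\top$ denotes the transpose without conjugation, also for complex matrices. Operators act on square summable sequences $(u[0],u[1],\ldots)$. As in \cite{AP26}, $\q$ is the forward shift, $\q^*$ is its adjoint, and matrices of operators are set in bold.

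\subsection*{Graphs}
A tree decomposition of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The treewidth is the least possible size of the largest bag, minus one. Disjoint always means vertex disjoint. Loops and pairs of parallel edges count as cycles.

\section{Results}

\subsection{A characterisation of intrinsic sparsity}\label{sec:main}

We study operators
\[
\mathbf N=N_1\q^*+N_0+N_1^\top\q,\qquad N_0=N_0^\top,
\]
with real $n\times n$ coefficients and symbol $N(z)=N_1z^{-1}+N_0+N_1^\top z$. Their sparsity is described as follows.

\begin{definition}
A \emph{delay graph} $\G$ is a connected graph on $V=\{1,\ldots,n\}$ with undelayed edges $\{i,j\}$, where $i\ne j$, and delayed edges $(i,j)$, where $i=j$ is allowed. A step along an undelayed edge has delay $0$. A step along a delayed edge has delay $1$ forwards and $-1$ backwards.

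The \emph{coefficients} are the diagonal entries of $N_0$, the entries $(N_0)_{ij}$ for the undelayed edges, and the entries $(N_1)_{ji}$ for the delayed edges. All other entries are zero. The set of \emph{admissible} coefficients, for which $N(z)\succ0$ on $|z|=1$, is denoted by $\Omega$.
\end{definition}

The set $\Omega$ is open and convex, and on it $\mathbf N$ is bounded and coercive. The associated control problem is
\begin{equation}\label{eq:problem}
\min_u\ \sum_{k=0}^\infty\big(u[k]^\top N_0u[k]+2u[k]^\top N_1x[k]\big)-2d^\top u[0],
\qquad x[k+1]=u[k],
\end{equation}
where the state $x[0]$ and the disturbance $d$ are measured. The problem is fully actuated, in that the next state is chosen freely. For example, the plant $x[k+1]=Ax[k]+v[k]$ with weights $Q,R\succ0$ gives $N_1=-RA$ and $N_0=Q+R+A^\top RA$. The operators $\mathbf M^*\mathbf M$ with $\mathbf M=M_0+M_1\q^*$, to which the transportation problems in \cite{AP26} are reduced, also have this form.

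The optimal input solves $\mathbf Nu=(d-N_1x[0],0,0,\ldots)$. Let $Y$ be the leading $n\times n$ block of $\mathbf N^{-1}$, and put $X=Y^{-1}$ and $K=-YN_1$. The optimal law is
\begin{equation}\label{eq:law}
u[0]=Kx[0]+Yd .
\end{equation}
Thereafter $u[k+1]=Ku[k]$, so the eigenvalues of $K$ lie in the open unit disc. Deleting time zero from $\mathbf N$ leaves a copy of $\mathbf N$, so taking a Schur complement gives the well known equations (see \cite{ERR93})
\begin{equation}\label{eq:riccati}
XK=-N_1,\qquad X+K^\top XK=N_0,\qquad N(z)=(I-zK^\top)X(I-z^{-1}K).
\end{equation}

The minors of $[K\ \,Y]$ are analytic on $\Omega$. We call a point of $\Omega$ \emph{generic} if every minor that is not identically zero is non-zero there. The generic points form an open set whose complement in $\Omega$ has measure zero. At a generic point, every submatrix has the largest rank that it attains on $\Omega$.

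Next we measure the communication that a linear map requires.

\begin{definition}\label{def:bw}
A \emph{communication tree} for a matrix $F$ is a tree $\T$ of degree at most three whose leaves are the rows and the columns of $F$. Each edge splits the rows into $I_1,I_2$ and the columns into $J_1,J_2$, where the index gives the side. The \emph{bandwidth} is
\[
\lambda(F,\T)=\max_{\text{edges}}\big(\rank F_{I_1J_2}+\rank F_{I_2J_1}\big),
\qquad \lambda(F)=\min_\T\lambda(F,\T).
\]
\end{definition}

Lemma~\ref{lem:realise} in the appendix shows that $\lambda(F,\T)$ is exactly the number of scalars needed on the busiest edge, and relates $\lambda(F)$ to equations such as \eqref{eq:implicit}. Deleting leaves shows that passing to a submatrix cannot increase $\lambda(F)$.

\begin{definition}
The \emph{space--time graph} $\ST$ has vertex set $V\times\Z$. It joins $(i,k)$ to $(j,k+\tau)$ whenever $\G$ has a step from $i$ to $j$ with delay $\tau$. The control $u_i$ and the measurement $d_i$ are placed at $(i,0)$, and the measurement $x_i$ at $(i,-1)$.

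A \emph{route} is a walk from a measurement to a control in which every vertex after the first has non-negative time. It may consist of a single vertex. For controls $I$ and measurements $J$, $\kappa(I,J)$ is the largest number of disjoint routes from $J$ to $I$. Finally,
\[
\kappa(\T)=\max_{\text{edges}}\big(\kappa(I_1,J_2)+\kappa(I_2,J_1)\big).
\]
\end{definition}

By Menger's theorem, $\kappa(I,J)$ is also the size of a smallest set of vertices meeting all these routes. We need one more parameter.

\begin{definition}
The delay of an oriented cycle of $\G$ is the sum of the delays of its steps. The \emph{period} $h$ is the greatest common divisor of the cycle delays, with $h=1$ if no cycle has non-zero delay. The \emph{delay number} $g$ is the largest total delay of a set of disjoint oriented cycles, divided by $h$.
\end{definition}

\begin{theorem}\label{thm:given}
Let $\G$ be a delay graph, let $F$ be one of $K$, $Y$ and $[K\ \,Y]$, and let $\T$ be a communication tree for $F$. For all admissible coefficients $\lambda(F,\T)\le\kappa(\T)$. For generic coefficients,
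\[
\kappa(\T)\le\lambda(F,\T)+6^6\lambda(F,\T)^5 .
\]
\end{theorem}

\begin{remark}
The bounds do not involve $n$, $\G$ or the shape of $\T$. Hence a family of generic problems can be implemented with bounded bandwidth on prescribed trees if and only if the corresponding space--time cuts are bounded. We do not claim that the constant or the exponent is sharp.
\end{remark}

\begin{proof}
We use two facts, proved below as Theorems~\ref{thm:rank} and~\ref{thm:galois}.
\begin{enumerate}
\item[F1] Always $\rank F_{IJ}\le\kappa(I,J)$, and generically $\kappa(I,J)\le(1+36g^4)\rank F_{IJ}$.
\item[F2] Generically $g\le6\lambda(F)$.
\end{enumerate}
Apply F1 to every edge of $\T$. This gives the first claim, and generically $\kappa(\T)\le(1+36g^4)\lambda(F,\T)$. By F2, $36g^4\le6^6\lambda(F,\T)^4$.
\end{proof}

\subsection{Levels and hubs}\label{sec:levels}

We begin by shifting the clock at each vertex, so that time advances at only $g$ vertices or fewer. When $g=0$ this is a height function, as used for trees in \cite{HL26}.

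\begin{lemma}\label{lem:levels}
There are integers $\phi_i$ and $c_i\ge0$, with $\sum_ic_i=g$, such that for every step from $i$ to $j$ with delay $\tau$, the \emph{rise}
\[
\gamma=(\tau+\phi_i-\phi_j)/h
\]
is an integer and satisfies $\gamma\le c_i$.
\end{lemma}

\begin{proof}
First choose $\phi$ so that the rises vanish on a spanning tree. Every rise is then an integer, and the total rise of a cycle is its delay divided by $h$. Consider the assignment problem in which each $i$ is sent either along a step, with profit equal to the rise, or to itself with profit zero. An assignment consists of fixed points, edges traversed in both directions, and disjoint cycles. Only the cycles contribute, so the optimal profit is $g$.

By integral duality for the assignment problem (Egerv\'ary's theorem, see \cite{Sch03}), there are integers $\alpha_i,\beta_i$ with $\sum_i(\alpha_i+\beta_i)=g$ and $\alpha_i+\beta_i\ge0$, such that $\gamma\le\alpha_i+\beta_j$ for every step from $i$ to $j$. Put $c_i=\alpha_i+\beta_i$ and replace $\phi_i$ by $\phi_i+h\beta_i$. The rise becomes $\gamma+\beta_i-\beta_j\le c_i$.
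\end{proof}

Fix these integers, and let $V_+=\{i:c_i>0\}$, so that $|V_+|\le g$. A vertex $(i,k)$ of $\ST$ is a \emph{hub} if $i\in V_+$. Its \emph{level}, defined for hubs and non-hubs alike, is $(k-\phi_i)/h$. Each level $\ell\in h^{-1}\Z$ contains one copy of every $i\in V$. A step changes the level by its rise. Hence $\ST$ splits into $h$ \emph{sheets}, according to the level modulo one, with no edges between them.

\emph{Slab} $\ell$ is the set of edges whose higher end has level $\ell$, including the edges within that level. Let $S_\ell$ be the set of hubs $(i,k)$ whose level is one of $\ell-c_i,\ldots,\ell-1,\ell$. The following properties are immediate from Lemma~\ref{lem:levels}.
\begin{enumerate}
\item[P1] $|S_\ell|\le2g$, and each hub belongs to $S_\ell$ for consecutive levels $\ell$ of its sheet.
\item[P2] An edge between different levels has a hub as its lower end. Each end of an edge in slab $\ell$ either belongs to $S_\ell$, or is a non-hub of level $\ell$.
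\item[P3] A walk in the sheet of $\ell$ that starts below level $\ell$ meets $S_\ell$ before it reaches any level $\ge\ell$.
\end{enumerate}

\subsection{Ranks and disjoint routes}\label{sec:rank}

In this section we compare a single block of the law with the corresponding cut.

\begin{theorem}\label{thm:rank}
Let $F=[K\ \,Y]$, and let $I$ and $J$ be sets of controls and measurements. For all admissible coefficients $\rank F_{IJ}\le\kappa(I,J)$. For generic coefficients:
\begin{enumerate}
\item[(i)] every set of disjoint routes from $J$ to $I$ that avoid the hubs has at most $\rank F_{IJ}$ members;
\item[(ii)] $\kappa(I,J)\le(1+36g^4)\rank F_{IJ}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
Rank and cut therefore agree generically when $g=0$. They need not agree in general. Take the edges $\{2,1\}$, $(2,1)$, $(1,3)$, $(3,1)$, with coefficients $\alpha,\beta,\alpha',\beta'$. Attach pendant paths of delayed edges, so that four controls are joined to $(2,0),(2,2),(3,1),(3,2)$ and four disturbances to $(1,0),\ldots,(1,3)$. There are four disjoint routes between these signals. However, the responses of the four controls are fixed multiples of
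\[
\alpha u_1[0]+\beta u_1[1],\quad \alpha u_1[2]+\beta u_1[3],\quad
\alpha'u_1[0]+\beta'u_1[2],\quad \alpha'u_1[1]+\beta'u_1[3].
\]
These forms are linearly dependent, so the rank is at most three.
\end{remark}

\begin{proof}
\emph{The upper bound.} Restrict $u$ to times $0,\ldots,T$. Since $\mathbf N$ is bounded and coercive, the resulting laws converge to $F$ as $T\to\infty$. It is therefore enough to bound their ranks.

Set the measurements outside $J$ to zero, and let $Z$ be a set of $\kappa(I,J)$ vertices meeting all routes from $J$ to $I$. Let $B$ consist of the vertices that can be joined to $I$ by a walk that avoids $Z$ and has times in $[0,T]$. No disturbance in $J$ is placed in $B$. Every neighbour of $B$ that carries an unknown, or a state in $J$, lies in $B\cup Z$. The principal submatrix of $\mathbf N$ on $B$ is invertible, so the equations at $B$ determine the values on $B$ linearly from those on $Z$. All the controls in $I$ lie in $B\cup Z$, so the rank is at most $|Z|$.

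For the lower bounds it suffices to find one point of $\Omega$ with the required rank. Fix $\delta>0$ whose product with the largest degree in $\ST$ is less than one. We give $N_0$ a unit diagonal, and give each edge $e$ a coefficient $-\delta_e$ with $0\le\delta_e\le\delta$. Such points are admissible, and the Neumann series gives
\begin{equation}\label{eq:neumann}
F_{ij}=\sum_{\text{routes from $j$ to $i$}}\ \prod_{\text{steps }e}\delta_e .
\end{equation}
Routes in a disjoint family can be taken to be paths, and we do so.

\emph{Proof of (i).} Set the coefficients of all edges that meet $V_+$ to zero. The remaining steps have zero rise, so $F$ is block diagonal with respect to the levels. Each of the given routes lies in one level, and the routes in a given level project to disjoint paths in $\G$. Take $\delta_e=\delta$ on these paths and $\delta_e=0$ elsewhere. By \eqref{eq:neumann}, the submatrix indexed by the ends of these routes is diagonal with positive entries.

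Each level thus provides a minor that is not identically zero on the convex set of admissible coefficients that vanish on the edges at $V_+$. By analyticity, these minors are simultaneously non-zero somewhere on that set. This proves (i).

\emph{Proof of (ii).} By (i), we may assume $g\ge1$, and need only show that $\kappa_1$ disjoint routes that all contain hubs force $\rank F_{IJ}\ge\kappa_1/(36g^4)$. Since $F$ is block diagonal with respect to the sheets, we may work in one sheet. Define the \emph{variation} of a walk as the sum of the absolute values of its rises.

\emph{Step 1: shortcuts.} The shift $(i,k)\mapsto(i,k+h)$ raises levels by one, and we use it to identify the sets $S_\ell$. Let $\Pi_\ell$ be the partition of $S_\ell$ in which two distinct hubs share a part if they are joined by a walk in slab $\ell$ with non-negative times. The shift preserves non-negative times, so $\Pi_\ell$ refines $\Pi_{\ell+1}$. By P1, the levels therefore split into at most $2g$ intervals on which $\Pi_\ell$ is constant.

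Call $(t,t')$ a \emph{gap} if $t'=t+12g^2$ and $\Pi_\ell$ has a constant value $\Pi$ for $t-2g\le\ell\le t'+2g$. This range has at most $17g^2$ levels. Any $34g^3$ consecutive levels therefore contain the whole range of some gap.

\smallskip
\noindent\emph{Claim. Let $(t,t')$ be a gap and $\ell\in\{t,t'\}$. Suppose that two vertices of $S_\ell$ with non-negative times are joined by a walk with times $\ge-1$ and levels $\le t'$. Then they are joined by a path with non-negative times and variation at most $10g^2$.}
\smallskip

To see this, form a graph $\mathcal H$ on the hubs of the sheet as follows. For every level $\ell'$, \emph{layer} $\ell'$ of $\mathcal H$ joins the pairs in $S_{\ell'}$ that share a part of $\Pi$. The graph $\mathcal H$ is invariant under the shift. Shift the given walk once, so that it has non-negative times and levels at most $t'+1$. By P2 it stays in a single slab between consecutive hubs, and the partitions of all these slabs refine $\Pi$. So its ends are connected in $\mathcal H$. By invariance, so are the two original vertices.

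Cut a connecting walk in $\mathcal H$ at its visits to $S_\ell$. By P1, each piece uses only layers $\le\ell$, or only layers $\ge\ell$. Let $R_m$ be the partition of $S_\ell$ by connectivity in the $m$ layers $\ell-m+1,\ldots,\ell$. Then $R_{m+1}$ is obtained from $R_m$ by a rule that does not depend on $m$: place $R_m$ on $S_{\ell-1}$, restrict it to $S_{\ell-1}\cap S_\ell$, and merge with $\Pi$. The partitions $R_m$ coarsen as $m$ grows, and remain constant once two consecutive ones agree. They are therefore constant from $m=2g-1$ on. The same argument applies upwards.

Hence the two vertices are connected using only layers strictly between $\ell-2g$ and $\ell+2g$. The corresponding slabs have partition $\Pi$, so we obtain a path in these slabs with non-negative times. Its hubs lie in at most $5g$ levels. Charge each edge between different levels to its lower end. A hub $(i,k)$ is charged at most $2c_i$, so the variation is at most $5g\cdot2g$. This proves the claim.

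\emph{Step 2: well separated routes.} Consider a path that contains a hub, and a level $\ell$ between its lowest and highest levels, inclusive. The path meets $S_\ell$. This follows from P3 if it goes below $\ell$. Otherwise it stays in level $\ell$ or rises from it, and in either case has a hub of level $\ell$.

Among our $\kappa_1$ routes, select one whose highest level $b$ is as small as possible. Remove it, together with every route whose lowest level is at most $b+34g^3$, and repeat. Each removed route meets $S_b\cup\cdots\cup S_{b+34g^3}$, a set of at most $2g+34g^4\le36g^4$ vertices. We obtain routes $P_1,\ldots,P_s$ with $s\ge\kappa_1/(36g^4)$, and with at least $34g^3$ levels strictly between each route and the next. Let $P_p$ run from the measurement $j_p$ to the control $i_p$.

\emph{Step 3: no cancellation.} Let $D(j,i)$ be the least variation of a route from $j$ to $i$, and $\infty$ if there is none. We show that the identity is the only permutation $\pi$ that minimises $\sum_pD(j_p,i_{\pi(p)})$. The minimum is finite, because of the routes $P_p$.

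Suppose that $\pi$ is another minimiser. Let $p$ be the least index that it moves, and let $r=\pi^{-1}(p)$. Then $\pi(p)>p$ and $r>p$. Choose a gap $(t,t')$ whose whole range lies between $P_p$ and $P_{p+1}$.

Follow a route of least variation from $j_p$ to $i_{\pi(p)}$, and let $v$ and $v'$ be its first vertices in $S_t$ and $S_{t'}$. Follow a route of least variation from $j_r$ to $i_p$ backwards, starting at $i_p$, and define $y$ and $y'$ in the same way. By P3 these vertices exist, $v$ comes before $v'$, $y$ comes before $y'$, and both walks stay below level $t'$ up to these points. The four vertices are interior to the routes, so they have non-negative times.

Since $P_p$ joins $j_p$ to $i_p$, the claim applies to the pair $v,y$ and to the pair $v',y'$. The two shortcuts give routes
\[
j_p\to v\to y\to i_p,\qquad j_r\to y'\to v'\to i_{\pi(p)} .
\]
The shortcuts add at most $20g^2$ to the total variation. The omitted pieces, between $v,v'$ and between $y,y'$, each have variation at least $t'-g-t\ge11g^2$. The total has decreased, which contradicts the choice of $\pi$.

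Finally put $\delta_e=\delta\epsilon^{|\gamma_e|}$, where $\gamma_e$ is the rise of $e$ and $0<\epsilon\le1$. By \eqref{eq:neumann}, $F_{ij}$ is a convergent power series in $\epsilon$ with non-negative coefficients and lowest exponent $D(j,i)$. In the determinant of $(F_{i_pj_r})_{p,r}$, the diagonal product has strictly lower order than every other term. The determinant is therefore non-zero for small $\epsilon$, and $\rank F_{IJ}\ge s$.
\end{proof}

\subsection{Conjugate spectral factors}\label{sec:galois}

Theorem~\ref{thm:rank} is weak when $g$ is large. We now show that in this case no communication tree has small bandwidth.

\begin{theorem}\label{thm:galois}
For generic coefficients, $\lambda(K)\ge g/6$ and $\lambda(Y)\ge g/6$.
\end{theorem}

\begin{remark}
It is classical that the other solutions of a Riccati equation arise by reflecting closed loop poles, and differ from the stabilising solution on the corresponding invariant subspace \cite{Wil71,ERR93}. The point of the proof is that many of them are Galois conjugates of $X$. Their blocks have the same ranks as those of $X$, and these ranks cannot be small when the differences have large rank.
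\end{remark}

We may assume that $g\ge1$. All generic points give the same ranks, and almost all points have algebraically independent coordinates. So we may also assume that the coefficients $\theta$ are algebraically independent over $\Q$. Put $\F=\Q(\theta)$.

The matrix with entries $z^{\phi_i}N(z)_{ij}z^{-\phi_j}$ depends only on $\omega=z^h$. Call it $\tilde N(\omega)$. In it, each step contributes its coefficient times $\omega^\gamma$, where $\gamma$ is its rise. Its determinant is unchanged by $\omega\mapsto1/\omega$, and has degree at most $g$ by Lemma~\ref{lem:levels}. Thus
\[
\det N(z)=\det\tilde N(\omega)=f(\omega+\omega^{-1}),\qquad f\in\Q[\theta][s],\quad\deg f\le g .
\]

\begin{lemma}\label{lem:flip}
The determinant of $\tilde N(\omega)$ has $2g$ distinct non-zero roots $\omega_1^{\pm1},\ldots,\omega_g^{\pm1}$, where $|\omega_a|<1$. Among the automorphisms of $\C$ that fix $\F$:
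\begin{enumerate}
\item[(i)] for each $B\subseteq\{1,\ldots,g\}$, there is one that inverts $\omega_a$ for $a\in B$ and fixes it for $a\notin B$;
\item[(ii)] those that preserve $\{\omega_1,\ldots,\omega_g\}$ act transitively on this set.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Irreducibility.} This step is classical, see \cite{Sch77}. The polynomial $f$ is affine in each diagonal coefficient $\theta_1,\ldots,\theta_n$, and $\theta_1\cdots\theta_n$ has coefficient one. A non-trivial factorisation in $\Q[\theta,s]$ would therefore split these variables into two non-empty sets. Take adjacent vertices $i,j$ in different sets. The coefficient of $\prod_{l\ne i,j}\theta_l$ in $\det\tilde N$ is the principal minor of $\tilde N$ on $\{i,j\}$. It would be a function of $\theta_i$ times a function of $\theta_j$, which forces $\tilde N_{ij}\tilde N_{ji}=0$. This is false, so $f$ is irreducible. The same two properties of $f$ show that $f(2)\in\Q[\theta]$ is non-zero and has no repeated factor.

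\emph{A special point.} We construct real coefficients $\theta^0$ at which $f$ has $g$ distinct roots, one equal to $2$ and none equal to $-2$. Take disjoint cycles with positive total rises $g_1,\ldots,g_m$ that sum to $g$. Give their edges the coefficient $-1$, and all other edges $0$. Set the diagonal coefficients to $\eta_j$ on the $j$-th cycle, and to $1$ elsewhere. Then
\[
\det\tilde N(\omega)=\prod_j\big(\alpha_j-\omega^{g_j}-\omega^{-g_j}\big),
\]
where $\alpha_j=2$ if $\eta_j=2$, and $\alpha_j\to\infty$ as $\eta_j\to\infty$. Take $\eta_1=2$, and choose the other $\eta_j$ large, one after the other. The $g_1$-th roots of unity are then double roots. All other roots are simple and lie off the unit circle. The least eigenvalue of $\tilde N(1)$ is zero.

Now give the remaining edges the coefficient $-\epsilon$, with $\epsilon>0$, and add a multiple of the identity so that the least eigenvalue of $\tilde N(1)$ is again zero. This perturbation tends to zero with $\epsilon$. By the Perron--Frobenius theorem, $\tilde N(1)$ has a positive null vector $v$. For $|\omega|=1$, the Hermitian form of $\tilde N(\omega)$ at the vector $(v_iy_i)_i$ is
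\[
\sum_{e\text{ from $i$ to $j$}}|\theta_e|\,v_iv_j\,\big|y_i-\omega^{\gamma_e}y_j\big|^2,
\]
where each edge is counted once. It can vanish for $y\neq0$ only if $\omega$ raised to the total rise of every cycle is one. These rises have greatest common divisor one, so $\omega=1$ is the only root on the circle.

For small $\epsilon$ there are still $2g$ roots, and the simple ones remain simple. There are two roots near each $g_1$-th root of unity $\zeta$. If $\zeta\ne1$, they are off the circle. They are then exchanged by the symmetry $\omega\mapsto1/\bar\omega$, and so are distinct. The root $\omega=1$ has even multiplicity, so it is double, and corresponds to a simple root $s=2$. This gives $\theta^0$. In particular $\deg f=g$, and by Gauss's lemma $f$ is irreducible over $\F$. Its roots $s_1,\ldots,s_g$ are distinct, and they avoid $[-2,2]$ because $\theta$ is admissible.

\emph{Independent square roots.} Let $\chi\in\Q[\theta]$ be an irreducible factor of $f(2)$ that vanishes at $\theta^0$. It divides $f(2)$ once. It does not divide $f(-2)$, the leading coefficient of $f$, or the discriminant of $f$, since these are non-zero at $\theta^0$. The $\chi$-adic valuation is therefore unramified in $\mathbb L=\F(s_1,\ldots,s_g)$. It extends to an integer valued valuation $\nu$ on $\mathbb L$ with $\nu(s_a)\ge0$ and
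\[
\textstyle\sum_a\nu(s_a-2)=1,\qquad\sum_a\nu(s_a+2)=0 .
\]
So one of the numbers $s_a^2-4$ has valuation one, and the others have valuation zero. The Galois group of $f$ is transitive, so there is such a valuation for every $a$. Hence no non-empty product of distinct $s_a^2-4$ is a square in $\mathbb L$. By Kummer theory, the signs of the $\sqrt{s_a^2-4}$ can be changed independently over $\mathbb L$. Such a change inverts $\omega_a$, and automorphisms of the splitting field extend to $\C$. This proves (i). For (ii), send $s_a$ to $s_b$ and undo any inversions using (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
By \eqref{eq:riccati}, the non-zero eigenvalues of $K$ are the $h$-th roots of $\omega_1,\ldots,\omega_g$, and they are simple. Split $V$ into $V_0,\ldots,V_{h-1}$ according to $\phi_i$ modulo $h$. The matrices $X$ and $Y$ are block diagonal, since there are no edges between sheets. The matrices $N_1$ and $K$ permute the blocks cyclically.

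The space $E_a=\ker\big((K^\top)^h-\omega_aI\big)$ has dimension $h$, and is the direct sum of its intersections with the blocks. These are permuted cyclically and injectively by $K^\top$, so each is a line. Let the $a$-th column of $L\in\C^{n\times g}$ span the line in the block $V_0$. Then $U=YL$ and $K^\top L$ both have rank $g$, and $U$ vanishes outside the rows $V_0$.

\emph{Differences of conjugates.} Let $\sigma$ be an automorphism of $\C$ that fixes $\F$ and maps $\{\omega_1,\ldots,\omega_g\}$ onto $\{\omega_a^{-1}:a\in B\}\cup\{\omega_a:a\notin B\}$. Use a prime for the entrywise image of a matrix under $\sigma$, and put $\Delta=X'-X$. Both $(X,K)$ and $(X',K')$ satisfy \eqref{eq:riccati}. Hence $XK=X'K'$, and also $K^\top X=K'^\top X'$ by symmetry. It follows that
\[
\Delta K'=X(K-K'),\qquad \Delta=K^\top XK-K'^\top X'K'=K^\top\Delta K' .
\]
Iterating the second identity shows that $\Delta$ vanishes on the generalised eigenspaces of $K'$ for eigenvalues inside the unit circle. The remaining eigenvalues $\mu$ of $K'$ are the $h$-th roots of the $\omega_a^{-1}$ with $a\in B$. If $K'v=\mu v$ with $v\neq0$, then $K^\top\Delta v=\mu^{-1}\Delta v$. Moreover $\Delta v\ne0$, since otherwise the first identity would give $Kv=\mu v$. The range of $\Delta$ is therefore exactly $\bigoplus_{a\in B}E_a$.

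The matrix $Y-Y'=Y\Delta Y'$ is symmetric and block diagonal. Its $V_0$ block has the same range as $U_{V_0B}$, so it equals $U_{V_0B}CU_{V_0B}^\top$ for an invertible $C$. Also $K-K'=-(Y-Y')N_1$ and $-N_1^\top U=K^\top L$. Put $W=U$ if $F=Y$, and $W=K^\top L$ if $F=K$. In both cases,
\begin{equation}\label{eq:diff}
(F-F')_{IJ}=U_{IB}\,C\,W_{JB}^\top\qquad\text{for all $I\subseteq V_0$ and $J\subseteq V$.}
\end{equation}

\emph{Choosing the conjugate.} Fix $I$ and $J$, and consider the matroid rank functions $r_1(B)=\rank U_{IB}$ and $r_2(B)=\rank W_{JB}$. Let $\bar r_1,\bar r_2$ be their values on $\{1,\ldots,g\}$.

The case $B=\emptyset$ above shows that the automorphisms in Lemma~\ref{lem:flip}(ii) fix $X$ and $K$. They therefore permute the columns of $U$ and $W$, up to scaling, as they permute the $\omega_a$. Automorphisms preserve ranks, so $r_1$ and $r_2$ are invariant under a transitive permutation group. A basis for $r_j$ has at most $r_j(B)$ elements in $B$. Averaging this over the images of one basis gives $r_j(B)\ge\bar r_j|B|/g$.

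Edmonds' matroid intersection theorem \cite{Sch03} states that the largest common independent set has size $\min_B\big(r_1(B)+r_2(B^{\mathrm c})\big)$. By the last inequality, this is at least $\min(\bar r_1,\bar r_2)$. Let $B$ be such a set, and take $\sigma$ from Lemma~\ref{lem:flip}(i). The right hand side of \eqref{eq:diff} has rank $|B|$, while $F_{IJ}$ and $F'_{IJ}$ have the same rank. Consequently
\begin{equation}\label{eq:half}
2\rank F_{IJ}\ge\min(\bar r_1,\bar r_2).
\end{equation}

\emph{Choosing the edge.} If $g=1$, then $F\ne0$ and $\lambda(F)\ge1$. Otherwise take any communication tree, and mark the leaves for $g$ linearly independent rows of $U$. The degrees are at most three, so some edge has at least $g/3$ marked leaves on each side. Since $W$ has rank $g$, the columns $J$ of $F$ on one of the sides give $\bar r_2\ge g/2$. Let $I$ be the marked rows on the other side. Then $\bar r_1\ge g/3$, and \eqref{eq:half} gives $\rank F_{IJ}\ge g/6$.
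\end{proof}

\subsection{The best communication tree}\label{sec:best}

When the tree can be chosen freely, the bandwidth of the law \eqref{eq:law} can be determined up to a constant factor.

\begin{theorem}\label{thm:best}
Let $\G$ be a delay graph with treewidth $w$ and delay number $g$, and let $F$ be $Y$ or $[K\ \,Y]$. For all admissible coefficients $\lambda(F)\le2w+4g+2$. For generic coefficients $\lambda(F)\ge(w+g+1)/18$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:realise}, the law can always be applied by back substitution in a triangular system with treewidth $O(w+g+1)$ and $O(n(w+g+1)^2)$ non-zero entries. Generically, no representation has treewidth of smaller order, whatever auxiliary variables it uses. The feedforward term is needed for the dependence on $w$, since $K=0$ when there are no delayed edges.
\end{remark}

\begin{proof}
\emph{The upper bound.} On each level $\ell$ place a copy of an optimal tree decomposition of $\G$, and add $S_\ell$ to all its bags. Join the copies for $\ell$ and $\ell+1$ by one edge, and then join the $h$ sheets into a single tree. By P1 and P2, this is a tree decomposition of $\ST$ with bags of size at most $w+2g+1$.

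Attach each signal as a leaf to a bag that contains its vertex. Keep the finite subtree spanned by these leaves, and duplicate bags until the degrees are at most three. For each edge of the resulting tree $\T$, one bag meets all the routes between the two sides. So $\kappa(\T)\le2(w+2g+1)$, and Theorem~\ref{thm:rank} gives the bound.

\emph{The lower bound.} Let $\lambda=\lambda(Y)\ge1$, attained on $\T$, and let $\G'$ be $\G$ with $V_+$ deleted. We show that $\G'$ has treewidth less than $6\lambda$. It then follows that $w+1\le6\lambda+g$, and Theorem~\ref{thm:galois} gives $w+g+1\le6\lambda+2g\le18\lambda$.

A \emph{bramble} is a family of connected vertex sets, any two of which meet or are joined by an edge. By a theorem of Seymour and Thomas \cite{ST93}, a graph with treewidth at least $t$ has a bramble such that no set of at most $t$ vertices meets all its members. Suppose that $\mathcal B$ is such a bramble in $\G'$, with $t=6\lambda$.

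Let $\G_m$ be the subgraph of $\G'$ induced by the vertices with $\phi_i\ge m$, and let $\mathcal B_m$ consist of the members of $\mathcal B$ inside $\G_m$. Fix the largest $m$ such that no set of at most $3\lambda$ vertices meets all members of $\mathcal B_m$. Call the vertices of $\G_m$ with $\phi_i=m$ \emph{terminals}. Every step in $\G'$ has zero rise, so its delay is $\phi_j-\phi_i$. This has two consequences.
\begin{enumerate}
\item[1)] A non-terminal vertex of $\G_m$ has all its $\G'$-neighbours in $\G_m$.
\item[2)] The map $i\mapsto(i,\phi_i-m)$ takes disjoint paths between terminals in $\G_m$ to disjoint routes that avoid the hubs.
\end{enumerate}
If $|Z|\le3\lambda$, exactly one component of $\G_m-Z$ contains a member of $\mathcal B_m$. Denote it by $\beta(Z)$. Enlarging $Z$ can only shrink $\beta(Z)$. We claim that some $\beta(Z)$ contains no terminal.

Suppose not, and consider an edge $e$ of $\T$. By 2), Theorem~\ref{thm:rank}(i) and Menger's theorem, applied once in each direction, there is a set $Z_e$ of at most $\lambda$ vertices with the following property. It meets every path in $\G_m$ between terminals $i$ and $j$ for which $u_i$ and $d_j$ lie on opposite sides of $e$. This includes the case $i=j$. All the signals of the terminals in $\beta(Z_e)$ therefore lie on one side of $e$. Orient $e$ towards that side.

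Some node of $\T$ has all its edges oriented inwards. If it is an interior node, let $Z$ be the union of the sets $Z_e$ for these edges, of which there are at most three. A terminal in $\beta(Z)$ would have its leaves on the inner side of each edge, which is impossible. If the node is a leaf with edge $e$, then $\beta(Z_e)$ has only one terminal $i$, and $\beta(Z_e\cup\{i\})$ has none. This proves the claim.

Take $Z$ as in the claim. Then $\beta(Z)$ lies in $\G_{m+1}$, and by 1) it is a component of $\G'-Z$. Every member of $\mathcal B$ that avoids $Z$ meets or is adjacent to a member inside $\beta(Z)$. It therefore lies in $\beta(Z)$ itself, and belongs to $\mathcal B_{m+1}$. By the choice of $m$, at most $3\lambda$ vertices meet all members of $\mathcal B_{m+1}$. Together with $Z$ they meet all members of $\mathcal B$, a contradiction.
\end{proof}

\section{Application in control}\label{sec:control}

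We now consider transportation networks with a penalty on every link. These plants need not be fully actuated, but their shadow prices solve a problem of the type studied above.

\subsection{Transportation with link penalties}

Take a connected network of $n\ge2$ facilities and directed links $e=(i,j)$ with $i\ne j$. Cycles are allowed. The stock levels $y$ and the shipments $v$ obey
\[
y_i[k+1]=a_iy_i[k]+\sum_{e\text{ into }i}b_ev_e[k-1]-\sum_{e\text{ out of }i}v_e[k].
\]
The facilities in a given set $V_{\mathrm s}$ carry stock between periods, and have a parameter $|a_i|<1$. At the other facilities $a_i=0$. The cost is
\[
\sum_{k=0}^\infty\Big(\sum_i y_i[k+1]^2/\mu_i+\sum_e v_e[k]^2/\rho_e\Big),\qquad \mu_i,\rho_e>0 .
\]
The initial state enters only through $d_i=a_iy_i[0]+\sum_{e\text{ into }i}b_ev_e[-1]$.

Stack $y[k+1]$ and $v[k]$ into $\xi[k]$, and write the dynamics as $\mathbf E\xi=(d,0,0,\ldots)$ with $\mathbf E=E_0+E_1\q^*$. This operator is onto, because $|a_i|<1$. Let $\Lambda=\operatorname{diag}(\mu,\rho)$. The optimal solution is $\xi=\Lambda\mathbf E^*p$, where the prices $p$ satisfy $\mathbf E\Lambda\mathbf E^*p=(d,0,0,\ldots)$. Multiplying out gives
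\[
\mathbf E\Lambda\mathbf E^*=\mathbf N-\Psi(1-\q^*\q),
\]
where
\[
\Psi=E_1\Lambda E_1^\top,\qquad N_0=E_0\Lambda E_0^\top+\Psi,\qquad N_1=E_1\Lambda E_0^\top .
\]
Both $\Psi$ and $N_0$ are diagonal, and the coefficients are admissible. The delay graph has a delayed edge for each link, and a loop at each facility in $V_{\mathrm s}$. Taking the Schur complement at time zero gives
\[
p[0]=Pd,\qquad P=(X-\Psi)^{-1},\qquad p[1]=-YN_1p[0].
\]
The optimal cost is $d^\top Pd$, and the optimal shipment on $e=(i,j)$ is $v_e[0]=\rho_e(p_i[0]-b_ep_j[1])$.

\begin{corollary}\label{cor:transport}
Let $\T$ be a communication tree for $P$ in which the two leaves of each facility have a common neighbour. For almost all parameters $(a,b,\mu,\rho)$, the bandwidth $\lambda=\lambda(P,\T)$ satisfies
\[
g/6\le\lambda\le\kappa(\T)\le\lambda+6^6\lambda^5 ,
\]
with $\lambda=\kappa(\T)$ if $g=0$. Here both signals of facility $i$ are placed at $(i,0)$.
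\end{corollary}

\begin{proof}
By the block inverse formula, a positive definite matrix and its inverse have $(I,I^{\mathrm c})$ blocks of the same rank. Subtracting the diagonal matrix $\Psi$ does not change these blocks. Hence $\rank P_{II^{\mathrm c}}=\rank Y_{II^{\mathrm c}}$ for every $I$. The edges at the leaves of $\T$ contribute one for both matrices, so $\lambda(P,\T)=\lambda(Y,\T)$.

It remains to check that almost all parameters give generic coefficients. Fix $\rho$. The coefficient of link $e$ is $-\rho_eb_e$. The loop coefficient at $i\in V_{\mathrm s}$ is $-a_i\mu_i$. The diagonal coefficient at $i$ is $(1+a_i^2)\mu_i$ plus a function of $b$. The Jacobian of the map from $(a,b,\mu)$ to the coefficients is therefore block triangular, and its blocks have determinants $-\rho_e$, $-\mu_i(1-a_i^2)$ or $1$. So the map is a local diffeomorphism, and preimages of null sets are null. Theorems~\ref{thm:given}--\ref{thm:galois} now apply.
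\end{proof}

\subsection{Examples}

The statements below hold for almost all parameters, and for trees as in Corollary~\ref{cor:transport}.

\subsubsection{The role of storage}
If every facility carries stock, the loops give $h=1$ and $g=n$. Whatever the network and the communication tree, some edge must then carry at least $n/6$ scalars.

For the line with links $(i,i+1)$ and $m=|V_{\mathrm s}|\ge1$, we have $g=m$. Let $\T$ follow the line. Only the loops change the value of $k-i$ along a route, and there are $m$ edges between any two consecutive values. Hence $\kappa(\T)\le2m$, and $m/6\le\lambda\le2m$, as stated in the introduction.

\subsubsection{The role of cycles}
A directed ring without storage has $h=n$ and $g=1$. Its vertices at time zero lie in different sheets, so $P$ is diagonal. The pattern of this ring is the one used in \cite{AP26} to rule out their Cholesky factorisation, yet its current prices need no communication at all.

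\subsubsection{The role of the communication tree}
Let two lines of $m$ facilities feed a common sink, again without storage. Then $w=1$ and $g=0$. For each $t\le m$, the two facilities at distance $t$ from the sink are joined by a route that passes the sink at time $t$. These routes are disjoint. A tree that follows the network must therefore send $m$ scalars each way between the two lines. On the other hand, $P$ is block diagonal with respect to the distance from the sink. A tree that pairs the facilities at equal distance has bandwidth at most two.

\section{Conclusions}

For fully actuated problems with unit delays and generic admissible coefficients, the optimal law has bounded bandwidth on a given tree exactly when the corresponding space--time cuts are bounded. For the law with feedforward, the best bandwidth is of order $w+g+1$. An exact law of small treewidth that the space--time graph does not explain must therefore rely on special relations between the coefficients. It remains open whether the bound in Theorem~\ref{thm:given} can be made linear, and what should replace $w+g+1$ for general underactuated plants.

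\appendix
\section{Bandwidth, message passing and sparse equations}

The following lemma justifies Definition~\ref{def:bw}. It is an input--output version of standard facts about realisations of linear codes on trees \cite{For01,Kas09}. A \emph{representation} of $u=Fy$ is a system $K_1\xi=K_2y$ with $K_1$ invertible, whose solution $\xi$ contains $u$ as a subvector. Its graph is bipartite, and joins each equation to the entries of $\xi$ and $y$ that occur in it. This covers the forms used in both \cite{AP26} and \cite{HL26}.

\begin{lemma}\label{lem:realise}
Let $F\ne0$ have $M$ rows and columns in total.
\begin{enumerate}
\item[(i)] The map $u=Fy$ can be evaluated in two sweeps of $\T$ with at most $\lambda(F,\T)$ scalars crossing each edge. Every linear protocol on $\T$ sends at least this many over some edge.
\item[(ii)] There is a representation with triangular $K_1$, treewidth $O(\lambda(F))$, and $O(M\lambda(F)^2)$ non-zero entries.
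\item[(iii)] Every representation has treewidth at least $\lambda(F)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Set the inputs on side~1 of an edge to zero. The outputs on that side are then linear functions of the scalars it receives, so it must receive at least $\rank F_{I_1J_2}$ of them. The same holds for side~2.

Conversely, let the message into side~1 be a basis of the row space of $F_{I_1J_2}$, applied to $y_{J_2}$. At an interior sending node, this block splits by columns into submatrices of the blocks for the other incoming messages. So each outgoing message is a linear function of the other incoming ones. All the messages can thus be computed in one sweep towards a root and one sweep back. Each output is a linear function of the message reaching its leaf.

(ii) Take an optimal tree with no nodes of degree two, so that it has $O(M)$ nodes. Let $\xi$ consist of the messages, in order of computation, followed by the outputs. Each node involves $O(\lambda(F))$ equations and variables, and these sets form a tree decomposition.

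(iii) Treat $y$ as a variable, and add one equation fixing each of its entries. This adds only pendant vertices, so the treewidth is unchanged. The matrix $F$ is a submatrix of the inverse of the resulting square system. Attach each output to a bag containing its variable, and each input to a bag containing its equation. Form a communication tree as in the proof of Theorem~\ref{thm:best}.

Each edge of this tree gives a bag $Z$ that separates the rest of the graph into sides 1 and 2. Let $e_1,e_2,e_Z$ count the equations in the three sets, and $v_1,v_2,v_Z$ the variables. When the inputs on side~1 vanish, the variables in side~1 and $Z$ satisfy $e_1$ independent homogeneous equations. So $\rank F_{I_1J_2}\le v_1+v_Z-e_1$, and similarly $\rank F_{I_2J_1}\le v_2+v_Z-e_2$. The system is square, so these two bounds sum to $v_Z+e_Z=|Z|$.
\end{proof}

\end{document}
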